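# MIXED VARIATIONAL INEQUALITIES WITH $P_0$-MAPPINGS: SHARP BOUNDS WITHOUT SEPARABILITY

Claude

*Autonomous unpublished manuscript*

We study mixed variational inequalities in $\mathbb R^n$, $n\ge2$, whose cost mapping is an $L$-Lipschitz $P_0$-mapping on a box. When the convex function and the feasible set are separable, any positive modulus $\tau$ of strong convexity is known to give a unique solution. We determine what is needed when they are not. If one pair of variables may be coupled, all such problems are uniquely solvable exactly when $\tau>2^{-1/(n-1)}L$. If all variables may be coupled, the condition is $\tau>L\cos(\pi/(n+1))$. We also give an exact criterion for arbitrary blocks and moduli, and we find how large a smooth convex coupling term the separable problem tolerates. The proofs rest on a comparison of nonlinear $P_0$-mappings with triangular matrices. The thresholds for blocks cannot be lowered for Walrasian models with homogeneous demand and gross substitutability.

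## 1. Introduction

Many equilibrium models lead to the *mixed variational inequality* (MVI): find $x^*\in K$ such that

$$\langle G(x^*),x-x^*\rangle+f(x)-f(x^*)\ge0\quad\forall x\in K, \tag{1.1}$$

where $K\subseteq\mathbb R^n$ and $f$ are convex. In price models, $G$ is often a $P_0$-mapping but is seldom monotone. Konnov and Volotskaya [10, Theorem 4.6] proved that (1.1) has a unique solution if $G$ is a continuous $P_0$-mapping, $K$ is a box, and $f$ is a sum of strongly convex functions of one variable. The modulus of convexity may be arbitrarily small compared with $G$. In their market model, separability means that no producer makes two commodities. We ask how far this assumption can be relaxed.

The known extensions to products of multidimensional sets require $G$ to have a $P$-type property with respect to the same blocks; see [4, Section 3.5] and [1]. For a single block, this amounts to monotonicity. If $G$ is only a coordinatewise $P_0$-mapping with Lipschitz constant $L$, the one general criterion we know is that the modulus $\tau$ of $f$ exceed $L$. That criterion makes no use of the $P_0$ property. On the economic side, Kehoe [8] showed by example that gross substitutability of demand does not ensure uniqueness once there is production. Positive results usually impose substitutability on supply as well; see, for example, [5]. These works do not say how much convexity makes up for a loss of separability.

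We answer this question exactly. Our main tool, Theorem 4.1, concerns those components of an increment of $G$ that oppose the increment of the argument. It says that they can always be reproduced by a matrix of norm at most $L$ which is strictly triangular in a suitable order. This gives a necessary and sufficient condition for unique solvability of all problems with prescribed blocks and moduli (Theorem 4.3). For a common modulus $\tau$, it reads as follows.

| Variables that $f$ and $K$ may couple | Exact condition |
|---|---|
| none, as in [10] | $\tau>0$ |
| one pair | $\tau>2^{-1/(n-1)}L$ |
| all | $\tau>L\cos(\pi/(n+1))$ |

Thus the $P_0$ property always improves on $\tau>L$, but in high dimension one coupled pair removes nearly all of the improvement. With unequal moduli the effect is stronger. If the uncoupled variables have modulus $L/2$, the pair needs a modulus greater than $2^{n-3}L$ (Theorem 4.4). Theorem 4.8 gives the exact condition when the coupling is restricted by its size instead of by blocks.

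The closest matrix results known to us are Kellogg's restriction on the eigenvalues of $P_0$-matrices [9], the Haagerup–de la Harpe bound on the numerical radius of nilpotent contractions [6], and the resolvent bounds of Davies and Simon [3]. Corollary 4.7 carries the constant of [6] over to nonlinear $P_0$-mappings. We borrow three ideas: the isometry used in [6], Lance's interpolation condition for triangular operators [11], and Johnson's ordering rule from scheduling [7].

Throughout, $n\ge2$, norms are Euclidean or spectral, and $t^+=\max\{t,0\}$. Inequalities between vectors or matrices hold entrywise. We write $I_n$ for the unit matrix, $x_J$ for $(x_i)_{i\in J}$, and $S$ for the shift $Sx=(0,x_1,\dots,x_{n-1})$. A *box* is a product of intervals. A function $f$ is *strongly convex with modulus* $\tau$ if $f-\frac\tau2\|\cdot\|^2$ is convex.

**Definition 1.1** (see [12]). A mapping $G:V\to\mathbb R^n$ is a *$P_0$-mapping* if, for all distinct $x,y\in V$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(G_i(x)-G_i(y))\ge0$. It is a *$P$-mapping* if the last inequality can always be made strict.

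## 2. An equilibrium model with joint production

**Model 2.1** (Walrasian equilibrium). The prices of $n$ commodities lie in a closed box $K$ with positive lower bounds. As in [10, Section 5], the demand $D$ is continuously differentiable for $p>0$, is positively homogeneous of degree zero, and has the gross substitutability property $\partial D_i/\partial p_k\ge0$ for $i\ne k$.

The commodities are divided into disjoint groups $J$. The producer of group $J$ has a convex profit function $f_J(p_J)$ and the supply mapping $\partial f_J$. An *equilibrium* is a vector $p^*\in K$ such that

$$\langle -D(p^*),p-p^*\rangle+\sum_J\big[f_J(p_J)-f_J(p_J^*)\big]\ge0\quad\forall p\in K. \tag{2.1}$$

The model of [10] is the case of one-element groups. Larger groups arise, for instance, when a producer can move capacity from one commodity to another. By [10, Lemma 5.3], $-D$ is a $P_0$-mapping.

## 3. Technical preliminaries

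Fix a partition $\mathcal J$ of $\{1,\dots,n\}$ into *blocks*, and positive numbers $L,\tau_1,\dots,\tau_n$. Our standing assumptions are the following:

**(A1)** $V$ is a box, and $G:V\to\mathbb R^n$ is an $L$-Lipschitz $P_0$-mapping;

**(A2)** $f(x)=\sum_{J\in\mathcal J}f_J(x_J)$, where $f_J:\mathbb R^J\to\mathbb R$ and $f_J(x_J)-\frac12\sum_{i\in J}\tau_ix_i^2$ is convex;

**(A3)** $K=\prod_{J\in\mathcal J}K_J\subseteq V$, where each $K_J\subseteq\mathbb R^J$ is nonempty, closed, and convex.

A point $x\in K$ solves (1.1) exactly when it minimizes $\langle G(x),\cdot\rangle+f$ over $K$. Equivalently, there is $g\in\partial f(x)$ such that

$$\langle G_J(x)+g_J,\,y_J-x_J\rangle\ge0\quad\forall y_J\in K_J,\ J\in\mathcal J. \tag{3.1}$$

If $K$ is compact, a solution exists for every continuous $G$ and every finite convex $f$. This follows from Brouwer's theorem applied to the continuous mapping $x\mapsto\arg\min_{y\in K}\{\langle G(x),y\rangle+f(y)+\frac12\|y-x\|^2\}$.

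**Definition 3.1.** A pair $(z,b)\in\mathbb R^n_+\times\mathbb R^n_+$ is *$L$-triangular* if the indices can be renumbered so that

$$\sum_{k\le j}b_k^2\le L^2\sum_{k<j}z_k^2,\qquad j=1,\dots,n. \tag{3.2}$$

A matrix is *acyclic* if some renumbering of the indices makes it strictly lower triangular.

The $L$-triangular pairs form a closed cone, on which $\|b\|\le L\|z\|$. If $N$ is acyclic, then $x\mapsto-Nx$ is a $P_0$-mapping: take the first index, in the triangular order, at which the two points differ.

The next lemma is a version of Lance's condition [11] for nonnegative matrices.

**Lemma 3.2.** *If $(z,b)$ is $L$-triangular, then $b=Nz$ for some acyclic $N\ge0$ with $\|N\|\le L$.*

*Proof.* Number the indices as in (3.2). For $j=1,\dots,n$ in turn, choose $t_{jk}\ge0$, $k<j$, with $\sum_kt_{jk}=b_j^2$, keeping $\sum_jt_{jk}\le L^2z_k^2$ for all $k$. By (3.2), enough capacity remains at each step. Put $N_{jk}=t_{jk}/(b_jz_k)$ if $t_{jk}>0$, and $N_{jk}=0$ otherwise. Then $Nz=b$. The Cauchy–Schwarz inequality gives

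$$(Nx)_j^2\le\sum_{k:\,t_{jk}>0}t_{jk}x_k^2/z_k^2 .$$

Summing over $j$ yields $\|Nx\|^2\le L^2\|x\|^2$. □

Let $W(w_1,\dots,w_{m-1})$ be the symmetric tridiagonal matrix of order $m$ with zero diagonal and off-diagonal entries $w_1,\dots,w_{m-1}$. Suppose that $w_j=\rho$ and that all other weights equal $1$. Expanding the determinant gives

$$\det(2sI_m-W)=U_m(s)-(\rho^2-1)U_{j-1}(s)U_{m-j-1}(s), \tag{3.3}$$

where the $U_k$ are the Chebyshev polynomials of the second kind.

**Definition 3.3.** For $m\ge2$ and $\rho\ge1$, let $\omega_m(\rho)$ be the largest root of (3.3) with $j=\lfloor m/2\rfloor$.

Thus $2\omega_m(\rho)$ is the largest eigenvalue of the corresponding matrix $W$. The function $\omega_m$ is continuous and nondecreasing, and

$$\omega_2(\rho)=\frac\rho2,\qquad\omega_3(\rho)=\frac{\sqrt{1+\rho^2}}2,\qquad\omega_m(1)=\cos\frac\pi{m+1}. \tag{3.4}$$

**Lemma 3.4.** *Let $l\le m$, $w_1,\dots,w_{l-1}\ge1$, and $w_1\cdots w_{l-1}\le\rho$. Then no eigenvalue of $W(w_1,\dots,w_{l-1})$ exceeds $2\omega_m(\rho)$.*

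*Proof.* The largest eigenvalue is the maximum of $2\sum w_ky_ky_{k+1}$ over unit vectors $y\ge0$. It does not decrease when weights are appended or increased, so we may assume $l=m$ and $\prod w_k=\rho$. It is also convex in $(\log w_k)_k$, and this vector ranges over a simplex. Hence it suffices to treat the case where one weight $w_j$ equals $\rho$ and the others equal $1$.

Let $s>\omega_m(\rho)$. Then $s>\cos(\pi/(m+1))$, so $U_0(s),\dots,U_m(s)$ are positive. The identity $U_k^2-U_{k-1}U_{k+1}=1$ shows that this sequence is log-concave. Therefore $U_{j-1}(s)U_{m-j-1}(s)$ is largest at $j=\lfloor m/2\rfloor$. Since (3.3) is positive for that $j$, it is positive for every $j$. Thus $2s$ is not an eigenvalue. □

## 4. Sharp existence and uniqueness results

The theorems of this section are proved in the appendix. We start with the comparison result on which the others depend.

**Theorem 4.1.** *Let (A1) hold, let $x',x''\in V$, and put*

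$$z_i=|x_i''-x_i'|,\qquad b_i=\big[-\operatorname{sign}(x_i''-x_i')\,\big(G_i(x'')-G_i(x')\big)\big]^+. \tag{4.1}$$

*Then $(z,b)$ is $L$-triangular.*

The definition of a $P_0$-mapping provides one index with $z_i>0=b_i$, and the Lipschitz condition provides $\|b\|\le L\|z\|$. The whole chain (3.2) is obtained by using both properties at other points of the box spanned by $x'$ and $x''$. Lemma 3.2 shows that every $L$-triangular pair with $z>0$ occurs in (4.1).

**Definition 4.2.** An $L$-triangular pair $(z,b)$ is *$L$-critical* if $z\ne0$ and

$$\sum_{i\in J}z_ib_i\ge\sum_{i\in J}\tau_iz_i^2\quad\forall J\in\mathcal J. \tag{4.2}$$

**Theorem 4.3.** *For fixed $\mathcal J,L,\tau_1,\dots,\tau_n$, the following are equivalent:*

(i) *every MVI satisfying (A1)–(A3) has a solution;*

(ii) *every MVI satisfying (A1)–(A3) has at most one solution;*

(iii) *there is no $L$-critical pair.*

*If* (iii) *fails, then* (i) *and* (ii) *fail for affine mappings with $\nabla G=-N$, where $N\ge0$ is acyclic. Moreover,* (ii) *fails both for a problem with $K=\mathbb R^n_+$ and for a problem with separable $f$.*

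When (i)–(iii) hold, we call the moduli *sufficient*. For one-element blocks, all positive moduli are sufficient, since the first index in (3.2) with $z_i>0$ has $b_i=0$. This agrees with [10, Theorem 4.6]. We now evaluate the criterion when larger blocks are present.

**Theorem 4.4.** *Let $\Gamma$ be the union of the blocks with at least two elements, and let $m=|\Gamma|\ge2$. Suppose that $\tau_i=\tau$ for $i\in\Gamma$, and put*

$$\rho=\prod_{i\notin\Gamma}\max\{1,L/\tau_i\}.$$

(i) *If $\tau>L\omega_m(\rho)$, the moduli are sufficient.*

(ii) *If $\Gamma$ is a single block, or if every block in $\Gamma$ has even size, then the condition $\tau>L\omega_m(\rho)$ is also necessary.*

In the cases covered by (ii), the threshold does not depend on how the coupled variables are grouped. In particular, $k$ disjoint pairs need as much convexity as one block of size $2k$. For one pair the condition is $\tau>L\rho/2$, so every uncoupled variable with $\tau_i<L$ multiplies the required modulus by $L/\tau_i$.

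**Example 4.5.** Let $K=\mathbb R^n_+$, $G(x)=-2Sx$, and

$$f(x)=\frac12\sum_{i=2}^{n-1}x_i^2+2^{n-2}\Big(\frac{x_1^2+x_n^2}2+|x_1-x_n|\Big).$$

Here $L=2$, and the pair $\{1,n\}$ has modulus $2^{n-2}=L\rho/2$. Both $0$ and $(1,2,\dots,2^{n-2},1)$ satisfy $0\in G(x)+\partial f(x)$.

**Corollary 4.6.** *Let all $\tau_i$ equal $\tau$. For $2\le m\le n$, let $c(n,m)$ be the unique root in $(0,1)$ of $c=\omega_m(c^{\,m-n})$. For the partitions in Theorem 4.4*(ii)*, the moduli are sufficient if and only if $\tau>c(n,m)L$. In particular,*

$$c(n,2)=2^{-1/(n-1)},\qquad c(n,n)=\cos\frac\pi{n+1}.$$

*For every partition with a block of size at least two, the condition $\tau>c(n,2)L$ is necessary and the condition $\tau>c(n,n)L$ is sufficient.*

*Proof.* Put $c=\tau/L$. The function $c-\omega_m(\max\{1,1/c\}^{n-m})$ is continuous and strictly increasing. It is negative near $0$ and positive at $1$. Theorem 4.4 and (3.4) now give the first two assertions. The last holds because a critical pair stays critical when blocks are merged. □

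**Corollary 4.7.** *Under (A1), for all $x',x''\in V$,*

$$\langle G(x'')-G(x'),x''-x'\rangle\ge-L\cos\frac\pi{n+1}\,\|x''-x'\|^2 .$$

*The constant is attained by $G(x)=-LSx$ on $\mathbb R^n$.*

*Proof.* In the notation (4.1), the left side is at least $-\langle z,b\rangle$. Theorem 4.1 and Corollary 4.6 for one block give $\langle z,b\rangle\le L\,c(n,n)\|z\|^2$. Finally, the largest eigenvalue of $(S+S^T)/2$ is $\cos(\pi/(n+1))$. □

The coupling term in Example 4.5 is large and nonsmooth. The next theorem shows exactly how small a smooth coupling term must be in order to be harmless.

**Theorem 4.8.** *Fix $L,\tau,\delta>0$. Consider all problems (1.1) in which $G$ satisfies (A1), $K\subseteq V$ is a nonempty closed box, and*

$$f(x)=\sum_{i=1}^nf_i(x_i)+\psi(x).$$

*Here each $f_i:\mathbb R\to\mathbb R$ is strongly convex with modulus $\tau$, and $\psi:\mathbb R^n\to\mathbb R$ is convex with a $\delta$-Lipschitz gradient. All these problems are uniquely solvable if and only if the matrix*

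$$\Big(1+\frac{2\tau}\delta\Big)I_n+T,\qquad T_{ij}=(L/\tau)^{|i-j|}, \tag{4.3}$$

*is positive definite.*

For example, let $L=2\tau$ and $n\ge3$. If $\delta\le2^{1-n}\tau$, then (4.3) is strictly diagonally dominant, so uniqueness holds. If $\delta\ge\tau/(2^{n-2}-1)$, then the principal minor on $\{1,n\}$ is nonpositive, so uniqueness can fail. In this case the tolerated coupling is of exact order $2^{-n}\tau$.

## 5. Application to the Walrasian equilibrium model

We return to Model 2.1 and suppose that the profit functions satisfy (A2). Taking $V=K$ and $G=-D$ gives a uniqueness result that needs no substitutability of supply.

**Proposition 5.1.** *If $D$ is $L$-Lipschitz on $K$ and there is no $L$-critical pair, then (2.1) has exactly one solution. The second hypothesis holds, in particular, under the condition of Theorem 4.4*(i)*.*

The demand mappings of Model 2.1 give a small subclass of the $P_0$-mappings, so one might expect lower thresholds for them. The next theorem rules this out.

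**Theorem 5.2.** *Suppose that an $L'$-critical pair exists for some $L'\in(0,L)$. Then there is an instance of Model 2.1 with the following properties: $K$ is bounded, $D$ is $L$-Lipschitz on $K$, $f$ satisfies (A2), and demand and supply are positive on $K$. This instance has two equilibria in the interior of $K$, and all markets clear at both.*

*Proof.* Let $(z,b)$ be the critical pair. By Lemma 3.2, after renumbering, $b=Nz$ with $N\ge0$ strictly lower triangular and $\|N\|\le L'$. Fix $\kappa\in(1,L/L')$. For $M\ge2$ and $C>0$, put

$$\bar p_i=M^i,\qquad K=\prod_{i=1}^n[\bar p_i-1,\ \bar p_i+z_i+1],\qquad D_i(p)=C+\kappa\,\frac{\bar p_i}{p_i}\sum_{k<i}N_{ik}p_k .$$

For $p>0$, the mapping $D$ is positive, smooth, and homogeneous of degree zero, and it has the gross substitutability property.

As $M\to\infty$, we have $\bar p_i/p_i\to1$ and $\partial D_i/\partial p_i=O(1/M)$, uniformly on $K$. Hence $\sup_K\|\nabla D-\kappa N\|\to0$, and $d=D(\bar p+z)-D(\bar p)$ tends to $\kappa b$. If $z_J\ne0$, then (4.2) gives $\kappa\langle b_J,z_J\rangle>\sum_{i\in J}\tau_iz_i^2$. We can therefore fix $M$ so large that $D$ is $L$-Lipschitz on $K$ and the vector $u$ with $u_i=d_i-\tau_iz_i$ satisfies $\langle u_J,z_J\rangle\ge0$ for every $J$.

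Writing $y=p-\bar p$, define

$$f_J(p_J)=\langle D_J(\bar p),y_J\rangle+\frac12\sum_{i\in J}\tau_iy_i^2+\langle u_J,y_J\rangle^+ .$$

Then (A2) holds, and $D(p)\in\partial f(p)$ both at $p=\bar p$ and at $p=\bar p+z$. Since $u$ and $\nabla D$ do not depend on $C$, we may take $C$ so large that all subgradients of $f$ on $K$ are positive. □

By continuity in $L$, Theorem 5.2 applies in the setting of Theorem 4.4(ii) whenever $\tau<L\omega_m(\rho)$. For instance, suppose that all supplies have modulus $\tau$ and that just one producer makes two commodities. Then the equilibrium is unique if $\tau>2^{-1/(n-1)}L$, and it need not be unique if $\tau<2^{-1/(n-1)}L$.

## 6. Concluding remarks

For Lipschitz $P_0$-mappings on a box, we have found how much strong convexity replaces the separability assumptions of [10]. Strictly triangular affine mappings are always a worst case, so nonlinearity does not raise the thresholds.

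Some cases are left open. If there are several blocks of size at least two and one of them has odd size, Theorem 4.3 remains exact, but we have proved only the sufficiency of the explicit condition in Theorem 4.4. Within Model 2.1, we have not decided the case of equality. Also, the economies in Theorem 5.2 have widely different price levels, and a bound on price ratios may allow lower thresholds.

## Appendix

*Proof of Theorem 4.1.* Indices with $z_i=0$ have $b_i=0$, and we place them first. Fixing these variables and deleting the corresponding components of $G$ preserves (A1). So we may assume $z>0$. Dividing $G$ by $L$, we may also assume $L=1$.

Let $\Sigma$ be the diagonal matrix of the signs of $x''-x'$. On the box $[0,z]$, define

$$H(x)=-\Sigma\,\big(G(x'+\Sigma x)-G(x')\big).$$

Then $-H$ is a continuous $P_0$-mapping, $\|H(x)\|\le\|x\|$, and $b_i=h_i^+$, where $h=H(z)$. Replacing $H(x)$ by $(H(x)-\varepsilon x)/(1+\varepsilon)$, with $\varepsilon>0$, preserves the norm bound and makes $-H$ a $P$-mapping. Since the set of triangular pairs is closed, we can let $\varepsilon\to0$ at the end. So we assume that $-H$ is a $P$-mapping.

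For each $q$, the variational inequality for $q-H$ on $[0,z]$ has a solution, that is, a point $x\in[0,z]$ such that, for all $i$,

$$x_i>0\ \Rightarrow\ H_i(x)\ge q_i,\qquad x_i<z_i\ \Rightarrow\ H_i(x)\le q_i. \tag{A.1}$$

It is unique by the $P$ property. It depends continuously on $q$, because the solution mapping has a closed graph and takes values in a compact set.

Put $d_i=z_i^2-b_i^2$. We use the following observation twice. Let $x\in[0,z]$, and let $A$ be an index set containing the support of $x$. Suppose that $H_i(x)\ge h_i$ for all $i\in A$ and that $x_j=0$ for some $j\in A$. Then

$$\sum_{i\in A}b_i^2\le\|H(x)\|^2\le\|x\|^2\le\sum_{i\in A\setminus\{j\}}z_i^2. \tag{A.2}$$

*Step 1. For every nonempty index set $R$,*

$$\min_{j\in R}b_j^2\le\sum_{i\notin R}d_i^+. \tag{A.3}$$

Solve the variational inequality for $h-H$ on the face $\{x\in[0,z]:x_R=0\}$. Its solution $x$ satisfies (A.1) with $q=h$ for all $i\notin R$. In particular,

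$$(z_i-x_i)(H_i(x)-h_i)\le0\quad\text{for } i\notin R.$$

Since $x\ne z$, the $P$ property gives an index $j$ with $(z_j-x_j)(H_j(x)-h_j)>0$. Hence $j\in R$, $x_j=0$, and $H_j(x)>h_j$. Apply (A.2) with $A=\operatorname{supp}x\cup\{j\}$. This gives $b_j^2\le\sum_{i\in\operatorname{supp}x}d_i$, and (A.3) follows.

*Step 2. For every nonempty index set $R$,*

$$\min_{j\in R}z_j^2\le\sum_{i\in R}d_i+\sum_{i\notin R}d_i^+. \tag{A.4}$$

For $t\ge0$, let $x(t)$ solve (A.1) with $q_i=h_i+t$ for $i\in R$ and $q_i=h_i$ otherwise. Then $x(0)=z$. Since $H$ is bounded, $x_R(t)=0$ for large $t$. Let $t^*>0$ be the first value at which $x_j(t^*)=0$ for some $j\in R$.

For $t<t^*$, (A.1) gives $H_i(x(t))\ge h_i$ for all $i\in R$. By continuity, this also holds at $t^*$. It holds on the support of $x(t^*)$ as well, again by (A.1). Apply (A.2) with $x=x(t^*)$ and $A=R\cup\operatorname{supp}x(t^*)$. This gives $z_j^2\le\sum_{i\in A}d_i$, and (A.4) follows.

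*Step 3. The ordering.* We use Johnson's rule [7]. List first the indices with $d_i\ge0$, in nondecreasing order of $b_i$, and number them $1,\dots,l$. Then list the indices with $d_i<0$, in nonincreasing order of $z_i$.

If $j\le l$, then (A.3) with $R=\{j,\dots,l\}$ gives $b_j^2\le\sum_{i<j}d_i$. If $j>l$, then (A.4) with $R=\{l+1,\dots,j\}$ gives $z_j^2\le\sum_{i\le j}d_i$. Each of these is the $j$th inequality in (3.2). □

*Proof of Theorem 4.3.* Suppose that (iii) holds. The $L$-triangular pairs with $\|z\|=1$ form a compact set. Hence there is $\eta>0$ such that every $L$-triangular pair satisfies

$$\max_J\sum_{i\in J}(\tau_iz_i^2-z_ib_i)\ge\eta\|z\|^2 .$$

Let $x',x''\in V$, $g'\in\partial f(x')$, and $g''\in\partial f(x'')$. In the notation (4.1),

$$(x_i''-x_i')(G_i(x'')-G_i(x'))\ge-z_ib_i,\qquad\langle g_J''-g_J',x_J''-x_J'\rangle\ge\sum_{i\in J}\tau_iz_i^2 .$$

By Theorem 4.1, therefore,

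$$\max_J\,\langle G_J(x'')+g_J''-G_J(x')-g_J',\ x_J''-x_J'\rangle\ge\eta\|x''-x'\|^2. \tag{A.5}$$

For two solutions and their subgradients from (3.1), the left side is nonpositive. This proves (ii).

To prove (i), fix $x'\in K$, $g'\in\partial f(x')$, and $r>\|G(x')+g'\|/\eta$. Let $x''$ solve the MVI on the compact set $\prod_J\{y_J\in K_J:\|y_J-x_J'\|\le r\}$. Combining (3.1) for this set with (A.5) gives

$$\eta\|x''-x'\|^2\le\|G(x')+g'\|\,\|x''-x'\|.$$

Thus $\|x''-x'\|<r$, and the added constraints are inactive. So $x''$ is a local minimizer of the convex function $\langle G(x''),\cdot\rangle+f$ on $K$. It is then a global minimizer, and it solves (1.1).

Now let $(z,b)$ be $L$-critical. Take $N$ from Lemma 3.2, let $V=\mathbb R^n$, and put

$$u_i=b_i-\tau_iz_i,\qquad f_0(x)=\frac12\sum_i\tau_ix_i^2 .$$

By (4.2), $\langle u_J,z_J\rangle\ge0$ for every $J$.

For $G(x)=-Nx$ and $f(x)=f_0(x)+\sum_J\langle u_J,x_J\rangle^+$, we have $0\in\partial f(0)$ and $b\in\partial f(z)$. Hence $0$ and $z$ both solve (1.1) on $K=\mathbb R^n_+$. They are also both solutions for $f=f_0$ and $K_J=\{tz_J:0\le t\le1\}$, because $G(z)+\nabla f_0(z)=-u$. So (ii) fails in both of the stated ways.

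Finally, take $G(x)=-Nx-z$, $f=f_0$, and $K_J=\{tz_J:t\ge0\}$. Let $x\in K$, with $x_J=t_Jz_J$. Among the blocks with $z_J\ne0$, choose one for which $t_J$ is smallest. Then $x\ge t_Jz$, so $Nx\ge t_Jb$. Consequently,

$$\langle G_J(x)+(\nabla f_0(x))_J,\ z_J\rangle\le-t_J\langle u_J,z_J\rangle-\|z_J\|^2<0 .$$

This violates (3.1) for $y_J=x_J+z_J$. Thus there is no solution, and (i) fails. □

*Proof of Theorem 4.4.* Dividing $b$ and all moduli by $L$, we may assume $L=1$. Write $\omega=\omega_m(\rho)$.

(i) Let $\tau>\omega$, and suppose that $(z,b)$ is critical, with the indices numbered as in (3.2). Put $E_j=\sum_{k\le j}(z_k^2-b_k^2)$ and $E_0=0$. Then (3.2) says that $b_j^2\le E_{j-1}$. In particular, every $E_j$ is nonnegative.

For $j\notin\Gamma$, (4.2) gives $\tau_jz_j\le b_j$, and so

$$E_j\le E_{j-1}+(\tau_j^{-2}-1)b_j^2\le\max\{1,\tau_j^{-2}\}E_{j-1}. \tag{A.6}$$

The first index with $z_j>0$ has $b_j=0$, so it belongs to $\Gamma$. Thus $z_\Gamma\ne0$.

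Let $i_1<\dots<i_m$ be the elements of $\Gamma$, and put

$$\zeta_k=z_{i_k},\qquad\beta_k=b_{i_k},\qquad e_k=E_{i_k-1},\qquad e_k'=E_{i_k}=e_k-\beta_k^2+\zeta_k^2 .$$

Let $w_k$ be the product of $\max\{1,1/\tau_j\}$ over $i_k<j<i_{k+1}$. Then $w_k\ge1$ and $w_1\cdots w_{m-1}\le\rho$. By (3.2) and (A.6),

$$e_1=0,\qquad\beta_k^2\le e_k,\qquad e_{k+1}\le w_k^2e_k'. \tag{A.7}$$

Fix $s\in(\omega,\tau)$, and define

$$\mu_1=s,\qquad\lambda_k=\frac{\mu_k}{w_k^2},\qquad\mu_{k+1}=\min\Big\{\lambda_k,\ s-\frac1{4\lambda_k}\Big\}.$$

We first show that $\mu_1,\dots,\mu_m$ are positive. We claim that $\mu_k=d/v^2$, where $d$ is the last pivot in Gaussian elimination of a matrix $sI_l-\frac12W(v_1,\dots,v_{l-1})$ with

$$l\le k,\qquad v_1,\dots,v_{l-1},v\ge1,\qquad v_1\cdots v_{l-1}v=w_1\cdots w_{k-1}.$$

Such a matrix is positive definite by Lemma 3.4, so the claim implies $\mu_k>0$.

For $k=1$, take $l=v=1$. Assume the claim for some $k<m$, so that $\lambda_k=d/(vw_k)^2$. If $\mu_{k+1}=\lambda_k$, replace $v$ by $vw_k$. Otherwise $\mu_{k+1}=s-(vw_k)^2/(4d)$. This is the last pivot after the weight $vw_k$ is appended to the matrix, and we take the new $v$ to be $1$. The claim follows by induction.

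Now put

$$Q_k=\sum_{j\le k}(\zeta_j\beta_j-s\zeta_j^2)+\mu_ke_k' .$$

By (A.7), $Q_1=0$. For a given $k<m$, abbreviate $\zeta=\zeta_{k+1}$, $\beta=\beta_{k+1}$, $e=e_{k+1}$, and $\lambda=\lambda_k$. We have $e-\beta^2\ge0$ and $\mu_ke_k'\ge\lambda e$. Using both upper bounds for $\mu_{k+1}$, we obtain

$$Q_{k+1}-Q_k\le\zeta\beta-s\zeta^2+\lambda(e-\beta^2)+\Big(s-\frac1{4\lambda}\Big)\zeta^2-\lambda e=-\lambda\Big(\beta-\frac\zeta{2\lambda}\Big)^2\le0 .$$

Hence $Q_m\le0$. Since $\mu_me_m'\ge0$, this gives

$$\sum_k\zeta_k\beta_k\le s\sum_k\zeta_k^2<\tau\sum_k\zeta_k^2 .$$

This contradicts the sum of (4.2) over the blocks in $\Gamma$. Theorem 4.3 now gives (i).

(ii) Let $\tau\le\omega$ and $a=\lfloor m/2\rfloor$. Put $w_a=\rho$ and $w_k=1$ for $k\ne a$. Let $y>0$ be a Perron vector of $W(w_1,\dots,w_{m-1})$, whose eigenvalue is $2\omega$.

Enumerate $\Gamma$ as $i_1,\dots,i_m$. If all its blocks have even size, do this so that $i_k$ and $i_{m+1-k}$ always lie in the same block. Order all $n$ indices as follows:

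1. the indices outside $\Gamma$ with $\tau_i\ge1$;
2. $i_1,\dots,i_a$;
3. the indices outside $\Gamma$ with $\tau_i<1$;
4. $i_{a+1},\dots,i_m$.

Define $z$ and $b$ along this order. Let $b_i$ be the value of $z$ at the preceding index, with $b_i=0$ at the first index. Put $z_{i_k}=y_k$, and put $z_i=b_i/\tau_i$ for $i\notin\Gamma$.

Then (3.2) holds with equality, and so does (4.2) for every one-element block. Also, $b_{i_1}=0$ and $b_{i_{k+1}}=w_ky_k$. Hence

$$\sum_{i\in\Gamma}z_ib_i=\sum_{k<m}w_ky_ky_{k+1}=\omega\|y\|^2\ge\tau\sum_{i\in\Gamma}z_i^2 .$$

So $(z,b)$ is critical if $\Gamma$ is a single block.

If the blocks have even size, then $m$ is even and $w_{m-k}=w_k$. Uniqueness of the Perron vector up to scale gives $y_{m+1-k}=y_k$. With $w_0y_0=0$, for $k\le a$ we obtain

$$z_{i_k}b_{i_k}+z_{i_{m+1-k}}b_{i_{m+1-k}}=y_k(w_{k-1}y_{k-1}+w_ky_{k+1})=2\omega y_k^2\ge\tau\big(z_{i_k}^2+z_{i_{m+1-k}}^2\big).$$

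Every block in $\Gamma$ is a union of such pairs, so $(z,b)$ is again critical. □

*Proof of Theorem 4.8.* Put $B=\tau I_n-LS$ and $t=\tau+\delta/2$. Let $\sigma$ be the least singular value of $tI_n-LS$. Since $B^{-1}=\tau^{-1}\sum_{k<n}(L/\tau)^kS^k$, the symmetric part of $B^{-1}$ is $(I_n+T)/(2\tau)$. Thus (4.3) is positive definite if and only if

$$\|Bx\|^2+\delta\langle Bx,x\rangle>0\quad\forall x\ne0. \tag{A.8}$$

Completing the square shows that (A.8) is equivalent to $\sigma>\delta/2$.

*Necessity.* Suppose that (A.8) fails at $\bar x\ne0$, and put $u=-B\bar x$. Then $0<\|u\|^2\le\delta\langle u,\bar x\rangle$. The function

$$\psi(x)=\frac{\langle u,x\rangle^2}{2\langle u,\bar x\rangle}$$

is convex, has a $\delta$-Lipschitz gradient, and satisfies $\nabla\psi(\bar x)=u$. Take $G(x)=-LSx$, $f_i(x_i)=\tau x_i^2/2$, and $K=V=\mathbb R^n$. Then $G+\nabla f$ vanishes at both $0$ and $\bar x$.

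*Sufficiency.* Suppose that $\sigma>\delta/2$. We first show that every acyclic $N$ with $\|N\|\le L$ satisfies

$$\|(tI_n-N)x\|\ge\sigma\|x\|\quad\forall x\in\mathbb R^n. \tag{A.9}$$

Following [6], put $Y=N/L$, $\Delta=(I_n-Y^TY)^{1/2}$, and

$$\Phi x=(\Delta Y^{n-1}x,\dots,\Delta Yx,\Delta x).$$

We have $\|\Delta Y^kx\|^2=\|Y^kx\|^2-\|Y^{k+1}x\|^2$ and $Y^n=0$, so $\Phi$ is an isometry. Moreover, $\Phi Y=(S\otimes I_n)\Phi$. Hence $\Phi(tI_n-N)=((tI_n-LS)\otimes I_n)\Phi$, which gives (A.9).

Let $X(q)$ be the solution of the MVI on $K$ with mapping $G+q$ and function $\sum_i(f_i(x_i)+\delta x_i^2/4)$. This function is separable with modulus $t$, so $X(q)$ exists and is unique by Theorem 4.3.

Define $(z,b)$ by (4.1) for $x'=X(q')$ and $x''=X(q'')$, and put $r_i=|q_i''-q_i'|$. Adding the two inequalities (3.1) for the index $i$ gives $tz_i^2-z_ib_i\le z_ir_i$. Hence $tz\le b+r$. By Theorem 4.1 and Lemma 3.2, $b=Nz$ with $N\ge0$ acyclic and $\|N\|\le L$. The matrix $(tI_n-N)^{-1}=\sum_{k<n}t^{-k-1}N^k$ is nonnegative, so $0\le z\le(tI_n-N)^{-1}r$. By (A.9),

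$$\|X(q'')-X(q')\|\le\|q''-q'\|/\sigma .$$

The Baillon–Haddad inequality [2] states that

$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\delta\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle .$$

It implies that $h(x)=\nabla\psi(x)-\delta x/2$ is $(\delta/2)$-Lipschitz. Therefore $X\circ h$ is a contraction of $\mathbb R^n$. By the optimality conditions, its fixed points are exactly the solutions of the original MVI. Hence that problem has exactly one solution. □
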